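# On the Accuracy with Which Unknown Regression Errors Can Be Made Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many procedures for nonparametric regression have exactly known properties when the errors are Gaussian with known variances. Under unknown error laws, their accuracy is usually studied one statistic at a time. We transform the outcomes instead. Suppose that the regression function is $s$-Hölder on $[0,1]^d$ and the design is evenly spread. Suppose also that the errors are independent, with bounded $q$th moments for some $q>2$ and a continuous variance function bounded away from zero. Their laws may otherwise vary arbitrarily. For any fixed $\delta>0$, we construct a randomized transformation, depending on $s$, $q$ and the assumed bounds, that returns new outcomes and variances. With overwhelming probability these variances are at most $1+\delta$ times the true ones. Up to a total variation error of order
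$$r_n=n^{\frac12-\frac{s(q-1)}{2s+d(q-1)}},$$
the new outcomes follow a Gaussian regression with the original regression function and exactly the returned variances. We prove that $\min\{1,r_n\}$ is the best possible order for any fixed variance inflation, even if the true variances are known. The error can therefore vanish uniformly if and only if $d/(2s)+1/(q-1)<1$. Every Gaussian coverage guarantee carries over to the transformed data up to $O(r_n)$. With one covariate, four derivatives and eight moments, this error is $O(n^{-41/30})$.

## 1 Introduction

Nonparametric inference is best understood when the errors are Gaussian with known variances. In that model the law of every linear smoother is known up to its bias, and critical values for uniform bands can be simulated exactly. Intervals that allow for worst-case bias are valid in finite samples (Donoho, 1994; Armstrong and Kolesár, 2018). In applications the errors are skewed, discrete or heavy tailed, and their shape changes with the covariates. Gaussian calculations then become approximations, whose quality depends on the often small number of observations in a smoothing window.

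Building on Hall (1992a), Calonico, Cattaneo and Farrell (2018, henceforth CCF) measured this quality for local polynomial intervals. With bandwidth $h$ and scaled bias $\eta$, their robust bias corrected interval has a coverage error made of three terms, of orders
$$\frac1{nh},\qquad \eta^2,\qquad \frac{\eta}{\sqrt{nh}}. \tag{1}$$
Only the middle term would be present with Gaussian errors of known variance. The other two come from Studentization and from the shape of the error distribution. They prevent coverage from improving as the bandwidth shrinks, and they keep the best worst-case rate of these Wald intervals slower than $1/n$ (Calonico, Cattaneo and Farrell, 2020). We ask how much of this loss is inherent in not knowing the error distribution, and we ask it for all procedures at once.

Our main result is that the outcomes can be replaced by new ones whose errors are Gaussian with known variances, up to a total variation error $O(r_n)$. The covariates and the regression function are unchanged. The price is external randomization and an arbitrarily small fixed increase in variance. The model is of the kind CCF use: the errors are independent, the mean is smooth, the variance is continuous, and finitely many moments are bounded. We need no density, symmetry or Cramér condition for the errors, and we condition on an evenly spread design.

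We also prove a matching lower bound. It shows that smoothness and moments substitute for one another along the curve $d/(2s)+1/(q-1)=1$. With three moments one needs $s>d$, and as $q$ grows the requirement approaches $s>d/2$. Strictly on the wrong side of this curve, the worst-case total variation error of every transformation tends to one.

For inference, the result replaces the first and third terms of (1) by $O(r_n)$, at interior and boundary points alike. The same transformed data set serves for bands, for searches over bandwidths, and for any other procedure with a Gaussian guarantee.

The question belongs to the comparison of experiments of Le Cam (1964). Brown and Low (1996) and Reiß (2008) proved that Gaussian regression is asymptotically equivalent to white noise when $s>d/2$, and Carter (2007) allowed an unknown variance. Grama and Nussbaum (2002) treated non-Gaussian outcomes from a known parametric family. Closest in aim is Cai and Zhou (2009), who approximate local medians by a Gaussian regression when the errors have a common, unknown, symmetric distribution. Closest in method is Lou, Bresler and Pananjady (2024), who convert certain known location families into others by taking the positive part of a signed kernel. We borrow that device. Bugni, Canay and Kim (2026) also transfer exact guarantees through total variation, at a single covariate value and under smoothness of the whole conditional law. To our knowledge, neither the rate nor the threshold was known under moment conditions alone.

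Two other literatures address non-Gaussian errors. Edgeworth corrections and the iterated bootstrap improve a given statistic (Hall, 1992b). Strong approximations couple a whole process with a Gaussian one; see Komlós, Major and Tusnády (1975) and, for recent work covering local polynomial bands, Cattaneo, Masini and Underwood (2026). Such couplings depend on the unknown law and leave the reported statistic unchanged, so they cannot remove its skewness.

Section 2 develops the construction for a single mean. Section 3 treats regression and gives the upper and lower bounds. Section 4 turns to coverage error, and Section 5 concludes. All proofs are in the supplement that follows the references.

## 2 A Single Mean

The main idea is easiest to see for a finite-dimensional mean. Let $\phi$ be the standard Normal density on $\mathbb R^D$. Write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$, and $H^2$ is subadditive over product measures.

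**Assumption 2.1 (Data-generating process).** The vectors $\xi_1,\dots,\xi_\ell\in\mathbb R^D$ are independent. For some $q>2$, $\delta\in(0,1)$, $B\ge1$, $b\ge0$ and $\theta\in\mathbb R^D$, each satisfies
$$\mathbb E[\xi_j\xi_j']\preceq(1-\delta)I,\qquad \mathbb E|\xi_j|^q\le B,\qquad |\mathbb E\xi_j-\theta|\le b .$$

The tolerance $b$ will later absorb a Taylor remainder.

Set $\Lambda=(1-\delta)\ell$, and let $N$ be the minimum of $\ell$ and an independent Poisson variable with mean $\Lambda$. For a small constant $c_0>0$, put
$$a_j=\frac{\xi_j}{\sqrt\Lambda}\,\mathbf 1\{|\xi_j|\le c_0\sqrt\Lambda\},\qquad g(z)=\Big[\prod_{j=1}^N(1-a_j'\nabla)\Big]\phi(z). \tag{2}$$
The function $g$ is a polynomial times $\phi$. It integrates to one but may take negative values. We draw $Z$ from the density $\tilde g=g^+/\int g^+$.

To see why this works, suppose for the moment that the $a_j$ have a common mean $\mu/\Lambda$. Averaging the product in (2) over the data and an uncapped Poisson $N$ gives the translation operator $\exp(-\mu'\nabla)$. Hence $\mathbb E g(z)=\phi(z-\mu)$ exactly, whatever the higher moments are. This combines the product used by McLeish (1974) to prove central limit theorems with the Poisson estimator of an exponential (see Beskos et al., 2006).

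The difficulty is that $g$ is signed. It has mean $\sum a_j$ and covariance $I-\sum a_ja_j'$, and the slack $\delta$ keeps this covariance positive definite with high probability. We show that $g$ is then positive except far in its tails.

**Theorem 1.** *Let Assumption 2.1 hold. There are constants $c_0=c_0(D,q,\delta)$ and $C=C(D,q,\delta,B)$ such that*
$$H\big(\mathcal L(Z),\ \mathcal N(\sqrt\Lambda\,\theta,I)\big)\le C\big(\ell^{1-q/2}+\sqrt\ell\,b\big).$$

For a standardized sum, skewness generally limits the Normal approximation to order $\ell^{-1/2}$, however many moments exist. Here each additional moment gains a factor $\ell^{-1/2}$, even for lattice or non-identically distributed data. The use of Hellinger distance matters below, because errors from many independent cells then add in squares.

## 3 Nonparametric Regression

We observe $Y_1,\dots,Y_n$ at fixed points $x_1,\dots,x_n\in[0,1]^d$. Fix $s>0$, $q>2$, a modulus of continuity, and a constant $B\ge\max\{2,\mathbb E|\zeta|^q\}$, where $\zeta$ is standard Normal. The constants $c,C>0$ in this section and the next depend only on these quantities, on $d$, and on the variance inflation.

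**Assumption 3.1 (Data-generating process).** The $Y_i$ are independent, with mean $m(x_i)$, variance $v(x_i)$ and $\mathbb E|Y_i-m(x_i)|^q\le B$. The function $v$ is at least $1/B$ and obeys the fixed modulus of continuity. The function $m$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

**Assumption 3.2 (Design).** For every integer $k\ge1$ with $n/k^d\ge(\log n)^2$, each cube in the partition of $[0,1]^d$ into $k^d$ congruent cubes contains between $n/(Bk^d)$ and $Bn/k^d$ design points.

Regular grids satisfy Assumption 3.2 for large $n$. By Chernoff's bound, so does a random sample from a density with values in $[2/B,B/2]$, except with probability at most $2n^2e^{-c(\log n)^2}$. The results therefore apply to such random designs, conditionally on the covariates. The design density need not be known or continuous.

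### 3.1 The Transformation

Partition $[0,1]^d$ into congruent cells of side
$$\lambda=1\Big/\Big\lceil n^{\frac{q-1}{2s+d(q-1)}}\Big\rceil .$$
Then $n\lambda^d$ grows like a power of $n$, and
$$(n\lambda^d)^{1-q}\asymp\lambda^{2s},\qquad \sqrt n\,\lambda^s\asymp r_n. \tag{3}$$

Cells are processed separately, with independent randomization. Rescale a cell to the unit cube and call its design points $u_i$. Let $P(u)\in\mathbb R^D$ be an orthonormal basis, on the unit cube, of the polynomials of degree at most $\lceil s\rceil-1$. Let $\mathbf X$ have rows $P(u_i)'$, and put $\Gamma=\mathbf X'\mathbf X$. Given $\delta\in(0,1)$, the following steps use a small constant $\tau$, a large integer $J$ and a large constant $T$.

1. **Form packets.** Split the cell into $J^d$ congruent subcells, the $t$th containing $n_t$ points. Form $\ell=\lfloor\tau\min_t n_t\rfloor$ disjoint packets, each taking $\lfloor(1-\tau)n_t/\ell\rfloor$ points from subcell $t$, without looking at the outcomes. The remaining points are the pilot sample.

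2. **Choose the variance.** Clip the pilot outcomes to $[-T,T]$. Let $\hat m$ be their mean, and let $\hat v$ be the larger of their empirical variance and $1/B$. Set $\hat\sigma^2=(1+\delta/2)\hat v$.

3. **Transform the coefficients.** Let $\hat\beta_j$ be the least squares coefficient of $Y_i-\hat m$ on $P(u_i)$ in packet $j$. Put $\Lambda=(1-\delta/10)\ell$ and $\xi_j=\Gamma^{1/2}\hat\beta_j/(\hat\sigma\sqrt\Lambda)$. Draw $Z$ as in Section 2, with $\delta/10$ in place of $\delta$.

4. **Rebuild the outcomes.** With $W$ an independent standard Normal vector, return
$$\tilde Y=\hat m\mathbf 1+\hat\sigma\,\mathbf X\Gamma^{-1/2}Z+\hat\sigma\,(I-\mathbf X\Gamma^{-1}\mathbf X')W .$$

Write $\tilde Y_i$ for the new outcome at $x_i$, and $\hat\sigma_i$ for the value of $\hat\sigma$ in its cell. From now on $\tilde Y$ and $\hat\sigma$ also denote the resulting $n$-vectors.

### 3.2 Accuracy of the Gaussian Model

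The benchmark is the Gaussian regression
$$Y_i^*=m(x_i)+\hat\sigma_i\zeta_i,\qquad i=1,\dots,n,$$
where the $\zeta_i$ are independent standard Normal variables, independent of $\hat\sigma$.

**Theorem 2.** *Let Assumptions 3.1 and 3.2 hold, and fix $\delta\in(0,1)$. The constants $\tau,J,T$ can be chosen, depending only on $(d,s,q,B,\delta)$, so that the following hold for all large $n$, uniformly over the model.*

*(a) With probability at least $1-\exp(-n^c)$, we have $v(x_i)\le\hat\sigma_i^2\le(1+\delta)v(x_i)$ for every $i$.*

*(b) $\mathrm{TV}\big(\mathcal L(\hat\sigma,\tilde Y),\ \mathcal L(\hat\sigma,Y^*)\big)\le Cr_n$.*

The rate does not involve the smoothness of $v$. Studentization asks a variance estimate to be close to the truth, and the discrepancy enters the coverage error. Here the estimate only has to exceed the truth by a small margin. The transformation then makes it the variance of the new data.

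### 3.3 The Role of Smoothness and Moments

We now compare this construction with all others. Let $\mathcal P_n$ be the set of laws of $Y$ that satisfy Assumption 3.1 with $v\equiv1$, and write $\mathbf m=(m(x_1),\dots,m(x_n))'$. For fixed $\sigma>0$, define
$$\Delta_n(\sigma)=\inf_K\ \sup_{F\in\mathcal P_n}\ \mathrm{TV}\big(KF,\ \mathcal N(\mathbf m,\sigma^2I)\big),$$
where $K$ ranges over all Markov kernels from $\mathbb R^n$ to $\mathbb R^n$. This is Le Cam's deficiency with respect to the Gaussian model.

**Theorem 3.** *Let Assumption 3.2 hold.*

*(a) If $\sigma>1$, then $c\min\{1,r_n\}\le\Delta_n(\sigma)\le C\min\{1,r_n\}$ for all large $n$. In particular, $\Delta_n(\sigma)\to0$ if and only if*
$$\frac d{2s}+\frac1{q-1}<1. \tag{4}$$

*(b) If the left side of (4) exceeds one, then $\Delta_n(\sigma)\to1$ for every $\sigma>0$.*

*(c) If $\sigma<1$, then $\Delta_n(\sigma)\ge\Phi(1/(2\sigma))-\Phi(1/2)>0$, where $\Phi$ is the standard Normal distribution function.*

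By part (a), neither knowing the variances nor accepting a larger fixed inflation improves the rate. By part (c), the variance level in Theorem 2 is optimal up to the factor $1+\delta$.

The obstruction is a many-cell version of the example of Bahadur and Savage (1956). A small bump in $m$ can be produced entirely by rare, large outcomes. Most cells then contain no evidence about the sign of their bump, whereas Gaussian data would contain a little evidence in every cell. Smoothness limits the height of such bumps, and moments limit how rare the large outcomes can be. Condition (4) describes when the two limits together make the difference undetectable.

## 4 Coverage Error

Theorem 2 applies to every event, so it requires no regularity of the procedure that is run afterwards.

**Corollary 1.** *Let the conditions of Theorem 2 hold. Let $I(y,\sigma)$ be any measurable confidence set for a parameter $\vartheta(m)$. Let $\pi(m,\sigma)$ be its coverage under independent Gaussian errors with known standard deviations $\sigma=(\sigma_1,\dots,\sigma_n)$. Then*
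$$\big|\,\mathbb P[\vartheta(m)\in I(\tilde Y,\hat\sigma)]-\mathbb E\,\pi(m,\hat\sigma)\,\big|\le Cr_n .$$
*The same bound holds for the rejection probability of any test, under both null and alternative.*

For example, a bias-aware interval that has level $1-\alpha$ in the Gaussian model now has coverage at least $1-\alpha-Cr_n$. This holds at every bandwidth, including the one that minimizes its length.

### 4.1 Robust Bias Corrected Intervals and Bands

Consider weights $w_i(x)$ that depend only on the design, vanish when $|x_i-x|>h$, and reproduce at $x$ all polynomials of degree at most $p$. Robust bias corrected local polynomials with compactly supported kernels have this form. For a local linear fit with a local quadratic correction, $p=2$. Define
$$\tilde m(x)=\sum_iw_i(x)\tilde Y_i,\qquad \mathrm{se}(x)^2=\sum_iw_i(x)^2\hat\sigma_i^2,\qquad \eta_n=\sqrt{nh^d}\,h^{\min\{s,p+1\}} .$$
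The standard error is the fixed-$n$ formula of CCF, evaluated at the variances $\hat\sigma_i^2$.

**Corollary 2.** *Let the conditions of Theorem 2 hold, with $h\le1$ and $nh^d\ge(\log n)^2$.*

*(a) At any $x\in[0,1]^d$, interior or boundary,*
$$\big|\,\mathbb P\big[|\tilde m(x)-m(x)|\le\Phi^{-1}(1-\alpha/2)\,\mathrm{se}(x)\big]-(1-\alpha)\big|\le C(\eta_n^2+r_n).$$

*(b) Let $\mathcal X$ be a set of at most $n^B$ evaluation points. Let $c_\alpha$ be the $1-\alpha$ quantile, given $\hat\sigma$, of $\max_{x\in\mathcal X}|\sum_iw_i(x)\hat\sigma_i\zeta_i|/\mathrm{se}(x)$. Then*
$$\big|\,\mathbb P\big[|\tilde m(x)-m(x)|\le c_\alpha\,\mathrm{se}(x)\ \text{for all }x\in\mathcal X\big]-(1-\alpha)\big|\le C\big(\eta_n\sqrt{\log n}+r_n\big).$$

On the event in Theorem 2(a), $\mathrm{se}(x)$ is at most $\sqrt{1+\delta}$ times the standard deviation of the same estimator computed from the original outcomes. The cost in length at a given bandwidth is thus arbitrarily small. Part (b) also holds, with the same proof, when the index set includes several bandwidths no larger than $h$.

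### 4.2 Comparison and Practical Considerations

Take $d=1$, $s=4$ and $q=8$, which is no more smoothness and no more moments than CCF assume for local linear regression. Their best coverage error rates are $n^{-4/5}$ in the interior and $n^{-3/4}$ at the boundary. After the transformation the error is $O(nh^7+n^{-41/30})$ at every point, which is $O(n^{-41/30})$ when $h\asymp n^{-71/210}$. The band in part (b) attains the same rate with, for instance, $h\asymp n^{-3/5}$.

These faster rates use smaller bandwidths, and hence longer intervals, than CCF recommend. The transformation does nothing about smoothing bias. It removes the coverage penalty for reducing that bias by shrinking $h$, and it nearly restores the finite-sample guarantee of methods that bound the bias.

There are further limits. The output is randomized, the construction uses $s$, $q$ and $B$, and we have neither optimized the constants nor studied them numerically. Also, Theorem 3 concerns transformations that serve all procedures. A single interval may admit a smaller coverage error than $r_n$.

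## 5 Conclusion

For independent errors and evenly spread designs, we have found the exact order of the error incurred in converting a regression with unknown error laws into a Gaussian regression with known, slightly larger variances. The error vanishes precisely under (4), and it is smaller than $1/n$ under commonly assumed smoothness and moments. The Studentization and skewness terms in coverage expansions can therefore be replaced by this one error, for all procedures together.

Two cases remain open. One is the absence of any variance inflation, $\sigma=1$. The other is identically distributed errors, to which our lower bound does not apply.

---

# Supplement

Part S.I proves Theorem 1. Part S.II proves the results for regression.

## Part S.I. A Single Mean

### S.I.1 Notation

In this part $c$ and $C$ depend only on $(D,q,\delta,B)$. The constant $c_0\le1$ is taken small enough for Lemmas 1 and 3 below, in a way that depends only on $(D,q,\delta)$. Put
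$$\mu=\sqrt\Lambda\,\theta,\qquad \epsilon=\sqrt\Lambda\,b+Bc_0^{1-q}\Lambda^{1-q/2}.$$
It suffices to bound the Hellinger distance by $C\epsilon$. Since $H\le\sqrt2$, we may assume $\epsilon\le1$, which forces $\Lambda\ge1$. By Assumption 2.1 and Markov's inequality,
$$|a_j|\le c_0,\qquad|\Lambda\mathbb Ea_j-\mu|\le\epsilon,\qquad\Lambda\mathbb E[a_ja_j']\preceq(1-\delta)I,\qquad\Lambda\mathbb E|a_j|^q\le\epsilon. \tag{S.1}$$

Extend the sequence $(a_j)$ by independent copies of $a_1$, and remove the cap on $N$. This changes $Z$ only on an event of probability at most $e^{-c\Lambda}\le C\epsilon^2$, so it changes the law of $Z$ by at most $C\epsilon$ in Hellinger distance. From now on $N$ is Poisson with mean $\Lambda$.

With sums, products and maxima over $j\le N$, and $M=0$ if $N=0$, define
$$S=\sum a_j,\qquad M=\max|a_j|,\qquad G(w)=\prod(1+a_j'w),\qquad\mathcal G=\Big\{\sum a_ja_j'\preceq(1-\delta/2)I\Big\}.$$
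Integration by parts gives $\int e^{w'z}g(z)\,dz=e^{w'w/2}G(w)$ for $w\in\mathbb C^D$. By Fourier inversion, for every $t\in\mathbb R^D$,
$$g(z)=(2\pi)^{-D}\int_{\mathbb R^D}e^{w'w/2-w'z}\,G(w)\,du,\qquad w=t+iu. \tag{S.2}$$

Finally, write $y=z-\mu$ and $\Psi(y)=\exp(-|y|^2/4-\delta|y|^2/16)$. Both $\int\Psi$ and $\int\Psi^2/\phi$ are finite.

### S.I.2 Proof of Theorem 1

The density of $Z$ is $f(z)=\mathbb E\tilde g(z)$. Write $f(z)-\phi(y)=e_1(z)+e_2(z)$, where
$$e_1=\mathbb Eg-\phi(y)+\mathbb E[(\tilde g-g)\mathbf 1_{\mathcal G}],\qquad e_2=\mathbb E[(\tilde g-g)\mathbf 1_{\mathcal G^c}].$$
Lemma 1 and Lemma 2(b,c) give $|e_1(z)|\le C\epsilon\Psi(y)$. The Cauchy–Schwarz inequality, Lemma 2(a) and Lemma 3 give
$$\int|e_2|\le\mathbb P[\mathcal G^c]+C\,\mathbb P[\mathcal G^c]^{1/2}\int\Psi\le C\epsilon^2 .$$
Now $(\sqrt f-\sqrt\phi)^2$ is bounded both by $(f-\phi)^2/\phi$ and by $|f-\phi|$. Use the first bound where $|e_2|\le|e_1|$ and the second elsewhere. This yields
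$$H^2\le4\int\frac{e_1(z)^2}{\phi(y)}\,dz+2\int|e_2|\le C\epsilon^2. \qquad\square$$

### S.I.3 Lemmas

The first lemma is deterministic. It uses the saddlepoint method (Daniels, 1954) for a signed density.

**Lemma 1.** *On $\mathcal G$, $\ |\tilde g(z)-g(z)|\le CM^q(1+|z-S|^q)\,|g(z)|$ for all $z$.*

*Proof.* If $M=0$, then $\tilde g=g=\phi$. Otherwise put $R=\delta/(16M)$. For $|t|\le R$ define
$$b_j=\frac{a_j}{1+a_j't},\qquad\psi(t)=\frac{|t|^2}2+\sum\log(1+a_j't).$$
Since $|a_j't|\le\delta/16$, we have $|b_j|\le2M$ and
$$\sum b_jb_j'\preceq\frac{1-\delta/2}{1-\delta/8}\,I\preceq(1-\delta/4)I .$$
Thus $\nabla\psi(t)=t+\sum b_j$, and the Hessian $A=I-\sum b_jb_j'$ satisfies $(\delta/4)I\preceq A\preceq I$. Also $\psi(0)=0$ and $\nabla\psi(0)=S$. Equation (S.2) becomes
$$g(z)=(2\pi)^{-D}e^{\psi(t)-t'z}\int e^{iu'(\nabla\psi(t)-z)}\chi(u)\,du, \tag{S.3}$$
where $\chi(u)=e^{-|u|^2/2}\prod(1+ib_j'u)e^{-ib_j'u}$.

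For real $x$, the quantity $\log(1+ix)-ix-x^2/2$ has nonpositive real part. Its derivative is $-ix^2/(1+ix)$, so its modulus is at most $|x|^3/3$. Hence $\chi(u)=\exp(-u'Au/2+\varrho)$, with $\operatorname{Re}\varrho\le0$ and $|\varrho|\le M|u|^3$. It follows that
$$|\chi(u)|\le e^{-\delta|u|^2/8},\qquad|\chi(u)-e^{-u'Au/2}|\le M|u|^3e^{-\delta|u|^2/8}. \tag{S.4}$$

The integral $\int\chi$ is real, and $\int e^{-u'Au/2}du\ge(2\pi)^{D/2}$. Since $M\le c_0$, (S.4) gives $\int\chi>0$ when $c_0$ is small. By (S.3), $g(z)>0$ whenever $z=\nabla\psi(t)$ for some $|t|\le R$.

Let $R_0=\delta R/8=\delta^2/(128M)$, which is at least one when $c_0$ is small. Suppose that $|z-S|<R_0$. On the sphere $|t|=R$, strong convexity gives
$$\psi(t)-t'z\ge-R|z-S|+\delta R^2/8>0 .$$
This function vanishes at $t=0$, so it has an interior minimum, where $\nabla\psi(t)=z$. Therefore $g(z)>0$. Consequently, for all $z$,
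$$g^-(z)\le|g(z)|\,\mathbf 1\{|z-S|\ge R_0\}\le CM^q|z-S|^q|g(z)| .$$

If $|z-S|\ge R_0$, take $t=R_0(z-S)/|z-S|$ in (S.3). Using $\psi(t)\le t'S+|t|^2/2$ and (S.4), we get $|g(z)|\le Ce^{-R_0|z-S|/2}$. Hence $\int g^-\le Ce^{-R_0^2/4}\le CM^q$.

Finally, $\int g^+=1+\int g^-$, so $|\tilde g-g|\le g^-+|g|\int g^-$. The last two bounds complete the proof. $\square$

**Lemma 2.** *For all $z$:*

*(a) $(\mathbb E\,g(z)^2)^{1/2}\le C\Psi(y)$;*

*(b) $|\mathbb Eg(z)-\phi(y)|\le C\epsilon\Psi(y)$;*

*(c) $\mathbb E\big[M^q(1+|z-S|^q)|g(z)|\big]\le C\epsilon\Psi(y)$.*

*Proof.* Use (S.2) with $t=y/2$, and put
$$\kappa=\kappa(w)=2t'\mu+2|t|+(1-\delta)|w|^2 .$$
By (S.1) and $\epsilon\le1$,
$$\mathbb E|1+a_j'w|^2=1+2t'\mathbb Ea_j+\mathbb E|a_j'w|^2\le1+\kappa/\Lambda. \tag{S.5}$$
A direct computation gives
$$\operatorname{Re}(w'w/2-w'z)+\frac\kappa2=-\frac{|y|^2}4-\frac{\delta|y|^2}8+\frac{|y|}2-\frac{\delta|u|^2}2 .$$
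The terms involving $\delta$ absorb all linear terms and polynomial factors, so
$$(1+|y|)^q\int\big|e^{w'w/2-w'z}\big|\,e^{\kappa/2+2|w|}\,du\le C\Psi(y). \tag{S.6}$$

(a) By independence and (S.5), $\mathbb E|G(w)|^2\le\mathbb E(1+\kappa/\Lambda)^N=e^\kappa$. Apply Minkowski's inequality to (S.2), and then (S.6).

(b) We have $\mathbb EG(w)=\mathbb E\prod_{j\le N}(1+w'\mathbb Ea_j)$ and $e^{w'\mu}=\mathbb E(1+w'\mu/\Lambda)^N$. Corresponding factors differ by at most $\epsilon|w|/\Lambda$. By (S.5) and $\sqrt{1+x}\le1+x/2$, every factor has modulus at most $\beta=1+(\kappa/2+|w|)/\Lambda$. Telescoping gives
$$|\mathbb EG(w)-e^{w'\mu}|\le\frac{\epsilon|w|}\Lambda\,\mathbb E[N\beta^{N-1}]=\epsilon|w|\,e^{\kappa/2+|w|}.$$
Replacing $G(w)$ by $e^{w'\mu}$ in (S.2) produces $\phi(y)$, so the claim follows from (S.6).

(c) By (S.1), $|\mu|\le1+\sqrt\Lambda\le2\sqrt\Lambda$. Let $S_\nu$ be a sum of any $\nu$ distinct terms of the sequence $(a_j)$. Its mean is within $2|\nu-\Lambda|/\sqrt\Lambda+\nu/\Lambda$ of $\mu$. Since $|a_j|\le1$ and $\mathbb E|a_j|^2\le D/\Lambda$, Rosenthal's inequality gives
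$$\big(\mathbb E|S_\nu-\mu|^{2q}\big)^{1/(2q)}\le CQ_\nu,\qquad Q_\nu=1+\frac\nu\Lambda+\frac{|\nu-\Lambda|}{\sqrt\Lambda}.$$
Because $\Lambda\ge1$, we also have $\mathbb EQ_N^{2q}\le C$.

Condition on $N=\nu+1$ and fix $j\le\nu+1$. Removing $a_j$ changes $S$ by at most one, and removes from $G(w)$ a factor of modulus at most $1+|w|$. By independence, (S.1), (S.5) and Cauchy–Schwarz,
$$\mathbb E\big[|a_j|^q(1+|z-S|^q)|G(w)|\ \big|\ N=\nu+1\big]\le\frac{C\epsilon}\Lambda(1+|w|)(1+|y|)^qQ_\nu^q(1+\kappa/\Lambda)^{\nu/2}.$$
Now use $M^q\le\sum|a_j|^q$ and $(\nu+1)\mathbb P[N=\nu+1]=\Lambda\mathbb P[N=\nu]$. Summing over $j$ and $\nu$, and applying Cauchy–Schwarz to the sum over $\nu$, gives
$$\mathbb E\big[M^q(1+|z-S|^q)|G(w)|\big]\le C\epsilon(1+|w|)(1+|y|)^qe^{\kappa/2}.$$
Insert this bound in (S.2) and use (S.6). $\square$

**Lemma 3.** $\mathbb P[\mathcal G^c]\le C\epsilon^4$.

*Proof.* The event $N>(1+\delta/4)\Lambda$ has probability at most $e^{-c\Lambda}\le C\epsilon^4$. Condition on any other value of $N$. Then $\sum\mathbb E[a_ja_j']\preceq(1-3\delta/4)I$. So $\mathcal G$ can fail only if some entry of $\sum(a_ja_j'-\mathbb E[a_ja_j'])$ exceeds $x=\delta/(4D)$ in absolute value.

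Each entry is a sum of independent centered variables bounded by $L=2c_0^2$. Its variance is at most $V=2\Lambda\sup_j\mathbb E|a_j|^4$. If $q\le4$, then $V\le2\epsilon$. If $q>4$, then $V\le C/\Lambda\le C\epsilon^{2/(q-2)}$.

Bennett's inequality bounds the probability for each entry by $2\{eV/(Lx)\}^{x/L}$. Choosing $c_0$ so that $(x/L)\min\{1,2/(q-2)\}\ge4$ gives the result. $\square$

## Part S.II. Nonparametric Regression

### S.II.1 Proof of Theorem 2

We choose the constants in the order $\tau$, $J$, $T$. Since $(1+\delta/2)(1-\delta/10)^2>1$, there is $\tau=\tau(\delta,B)\in(0,1/4)$ such that
$$\frac{1+B\tau}{(1+\delta/2)(1-3\tau)(1-\delta/10)}+6B\tau\le1-\frac\delta{10} \tag{S.7}$$
and
$$1\le(1+\delta/2)(1-B\tau)\le(1+\delta/2)(1+B\tau)\le1+\delta. \tag{S.8}$$

**Step 1: Gram matrices.** Consider a cell with $n_*=\sum_tn_t$ points. For large $n$, Assumption 3.2 applies to cells and subcells. Hence $n_*\asymp n\lambda^d$ and $n_t\ge n_*/(B^2J^d)$. In particular,
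$$n_*/\ell\le2B^2J^d/\tau, \tag{S.9}$$
so packets have bounded size and $\ell\asymp n\lambda^d$. Also,
$$(1-2\tau)n_t\le\ell\,\lfloor(1-\tau)n_t/\ell\rfloor\le(1-\tau)n_t ,$$
so the pilot sample has at least $\tau n_*$ points.

Let $\Gamma_j$ be the Gram matrix of packet $j$. Let $\Gamma^\circ$ and $\Gamma_j^\circ$ be the matrices obtained from $\Gamma$ and $\Gamma_j$ by moving each point to the center of its subcell. The last display gives $\ell\Gamma_j^\circ\succeq(1-2\tau)\Gamma^\circ$. The function $PP'$ is Lipschitz and integrates to $I$. Hence, for a constant $C_1=C_1(d,s)$,
$$\|\Gamma-\Gamma^\circ\|\le\frac{C_1n_*}J,\qquad\ell\,\|\Gamma_j-\Gamma_j^\circ\|\le\frac{C_1n_*}J,\qquad\Gamma^\circ\succeq\frac{n_*}{B^2}\Big(1-\frac{C_1}J\Big)I .$$
We can therefore fix $J$ so large that
$$\Gamma\succeq\frac{n_*}{2B^2}\,I,\qquad\ell\,\Gamma_j\succeq(1-3\tau)\Gamma\quad\text{for all }j. \tag{S.10}$$

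**Step 2: The pilot.** By (S.9), we can fix $\gamma\in(0,\tau]$ with $\gamma^2n_*/\ell\le\tau$. Let $\mathcal E$ be the event that, in every cell and at every design point in it,
$$|\hat m-m(x_i)|\le\gamma,\qquad|\hat v-v(x_i)|\le\gamma .$$
Clipping at $T\ge1$ changes the first two moments of $Y_i$ by at most $CT^{2-q}$. Fix $T$ so that this is a sufficiently small multiple of $\gamma$. The oscillations of $m$ and $v$ over a cell tend to zero uniformly. Raising the variance estimate to $1/B$ can only move it closer to $v(x_i)$. Hoeffding's inequality, applied to the clipped outcomes and their squares, therefore gives
$$\mathbb P[\mathcal E^c]\le C\lambda^{-d}e^{-cn\lambda^d}\le\exp(-n^{c})$$
for large $n$, after decreasing $c$. On $\mathcal E$ we have $|\hat v/v(x_i)-1|\le B\tau$, so (S.8) proves part (a).

**Step 3: One cell.** Condition on the pilot outcomes of all cells, and suppose that $\mathcal E$ holds. The packets are independent of these outcomes and of each other.

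Let $\beta$ be the coefficient vector, in the basis $P$, of the Taylor polynomial of $m-\hat m$ at the center of the cell. Then
$$|m(x_i)-\hat m-P(u_i)'\beta|\le C\lambda^s. \tag{S.11}$$
Put $\theta=\Gamma^{1/2}\beta/(\hat\sigma\sqrt\Lambda)$. By (S.9) and (S.10), $\xi_j$ is a linear combination of boundedly many variables $Y_i-\hat m$, with bounded coefficients. Least squares reproduces polynomials exactly. Hence
$$\mathbb E|\xi_j|^q\le C,\qquad|\mathbb E\xi_j-\theta|\le C\lambda^s .$$

For large $n$, (S.11) gives $|P(u_i)'\beta|\le2\gamma$. Since $\hat\sigma^2\ge1/B$ and $\Lambda\ge0.9\,\ell$,
$$|\theta|^2=\frac{\sum_i(P(u_i)'\beta)^2}{\hat\sigma^2\Lambda}\le\frac{4B\gamma^2n_*}{0.9\,\ell}\le5B\tau .$$
So $|\mathbb E\xi_j|^2\le6B\tau$ for large $n$.

Next, $v(x_i)\le(1+B\tau)\hat v$ throughout the cell, so the covariance matrix of $\hat\beta_j$ is at most $(1+B\tau)\hat v\,\Gamma_j^{-1}$. By (S.10), the covariance matrix of $\xi_j$ is at most the first term of (S.7) times $I$. Adding the contribution of the mean gives $\mathbb E[\xi_j\xi_j']\preceq(1-\delta/10)I$.

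Assumption 2.1 thus holds, and Theorem 1 yields
$$H^2\big(\mathcal L(Z),\ \mathcal N(\Gamma^{1/2}\beta/\hat\sigma,I)\big)\le C(\ell^{2-q}+\ell\lambda^{2s}).$$
If $Z$ had exactly this Normal law, the new outcomes in the cell would have law $\mathcal N(\hat m\mathbf 1+\mathbf X\beta,\hat\sigma^2I)$. By (S.11), the squared Hellinger distance from that law to the law of $Y^*$ in the cell is at most $Cn_*\lambda^{2s}$. Hellinger distance does not increase under a Markov kernel. Therefore the squared distance between the laws of $\tilde Y$ and $Y^*$ in the cell is at most
$$C\{(n\lambda^d)^{2-q}+n\lambda^{d+2s}\}.$$

**Step 4: All cells.** Given the pilots, cells are independent under both laws. Summing over the $\lambda^{-d}$ cells and using (3), the conditional squared Hellinger distance on $\mathcal E$ is at most
$$Cn\{(n\lambda^d)^{1-q}+\lambda^{2s}\}\le Cr_n^2 .$$
The vector $\hat\sigma$ is a function of the pilots. Averaging over them bounds the total variation distance in part (b) by $Cr_n+\mathbb P[\mathcal E^c]\le Cr_n$. $\square$

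### S.II.2 Proof of Theorem 3

**Upper bound in (a).** Apply Theorem 2 with $\delta=\min\{\sigma^2-1,1/2\}$. Then add to $\tilde Y_i$ independent centered Normal noise of variance $(\sigma^2-\hat\sigma_i^2)^+$. The result is within $Cr_n+\exp(-n^c)$ of $\mathcal N(\mathbf m,\sigma^2I)$. Also $\Delta_n(\sigma)\le1$.

**A family of laws.** Use the cells of Section 3.1. Let $L=\lambda^{-d}$ be their number, and put $n_0=n/L$. Both tend to infinity, and the definition of $\lambda$ gives $\lambda^sn_0^{(q-1)/2}\le1$.

Fix a smooth function $\psi$ with values in $[0,1]$, supported inside the unit cube and equal to one on its central subcube of side $1/3$. Write $\psi_i=\psi(u_i)$. By Assumption 3.2, in each cell
$$n_0/(3^dB)\le\sum\psi_i^2\le Bn_0 .$$

Let $A=A_0\sqrt{n_0}$ and $0<a\le c_1\lambda^s$, where the constants $A_0$ and $c_1$ are chosen below. Put $\pi_i=a\psi_i/A$. For $\omega\in\{-1,1\}^L$, let $F_\omega$ be the law under which the $Y_i$ are independent and, for $x_i$ in cell $l$,
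$$Y_i=\begin{cases}\omega_lA&\text{with probability }\pi_i,\\ \pm t_i&\text{with probability }(1-\pi_i)/2\text{ each},\end{cases}\qquad t_i^2=\frac{1-\pi_i(1-\pi_i)A^2}{1-\pi_i}.$$
Call the first kind of outcome an outlier. The mean of $Y_i$ is $\omega_la\psi_i$, and its variance is one.

We check that $F_\omega\in\mathcal P_n$. The regression function is a sum of disjoint bumps with Hölder norm at most $Ca\lambda^{-s}$, which is at most $B$ for small $c_1$. Also
$$\pi_iA^q\le aA^{q-1}\le c_1A_0^{q-1}\le1/2$$
if $c_1$ is small given $A_0$. Since $A\to\infty$ and $q>2$, it follows that $\pi_iA^2\to0$ and $t_i\to1$, uniformly in $i$. Hence $\mathbb E|Y_i-m(x_i)|^q\le3/2+o(1)\le B$ for large $n$.

**A statistic.** For $y\in\mathbb R^n$, with $\operatorname{sgn}(0)=1$, define
$$U(\omega,y)=\frac1{\sqrt L}\sum_{l=1}^L\omega_l\operatorname{sgn}\Big(\sum_{x_i\in\text{cell }l}\psi_iy_i\Big).$$
Draw $\omega$ uniformly. We compare the law of $U$ when $y$ is Gaussian with its law when $y$ is produced by a kernel $K$.

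Suppose first that $y\sim\mathcal N(\mathbf m_\omega,\sigma^2I)$. Given $\omega$, the summands are independent signs with means
$$\mu_l=2\Phi\Big(\frac a\sigma\big({\textstyle\sum}\psi_i^2\big)^{1/2}\Big)-1 .$$
Since $a\sqrt{n_0}\le c_1n_0^{1-q/2}\to0$, for large $n$ we have
$$c_2\,a\sqrt{n_0}\le\mu_l\le C_2\,a\sqrt{n_0}, \tag{S.12}$$
where $c_2$ and $C_2$ depend only on $(\sigma,B,d)$. We now fix $A_0=16/c_2$. We then fix $c_1\le1/(2C_2)$ small enough for the requirements above.

Suppose next that $Y\sim F_\omega$ and $y$ is drawn from $K(Y,\cdot)$. Write $U=U_1+U_2$, where $U_1$ collects the cells that contain an outlier. In those cells the data determine $\omega_l$. In the other cells the likelihood does not depend on $\omega_l$. So, given $(Y,y)$, the term $U_1$ is fixed, while $U_2$ is symmetric with variance at most one.

If $O$ is the total number of outliers, then
$$|U_1|\le\frac O{\sqrt L},\qquad\frac{\mathbb EO}{\sqrt L}\le\frac{na}{A\sqrt L}=\frac{c_2\,a\sqrt n}{16}. \tag{S.13}$$

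**Lower bound in (a).** Take $a=c_1\min\{\lambda^s,n^{-1/2}\}$. Under any kernel, the symmetry of $U_2$ and (S.13) give
$$|\mathbb E\sin U|=|\mathbb E[\sin U_1\cos U_2]|\le\mathbb E|U_1|\le c_2\,a\sqrt n/16 .$$
In the Gaussian model, with $t=L^{-1/2}$,
$$\mathbb E\sin U=\operatorname{Im}\prod_{l=1}^L(\cos t+i\mu_l\sin t).$$
The product has modulus at least $(\cos t)^L\ge1/2$. Its argument is $\sum_l\arctan(\mu_l\tan t)$. By (S.12), for large $n$ this argument lies between $c_2a\sqrt n/2$ and $2C_2a\sqrt n\le1$. Hence $\mathbb E\sin U\ge c_2a\sqrt n/8$.

Since $|\sin U|\le1$, the two expectations differ by at most $2\sup_\omega\mathrm{TV}(KF_\omega,\mathcal N(\mathbf m_\omega,\sigma^2I))$. Therefore, by (3),
$$\Delta_n(\sigma)\ge c_2\,a\sqrt n/32\ge c\min\{1,r_n\}.$$

**Part (b).** Now $r_n\to\infty$. Take $a=c_1\lambda^s$, so that $a\sqrt n\to\infty$, and consider the event $\{U\ge c_2a\sqrt n/2\}$.

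In the Gaussian model, $U$ has mean at least $c_2a\sqrt n$ and variance at most one. The event therefore has probability tending to one.

Under any kernel, the mean and variance of $O$ are at most $na/A$, which tends to infinity. So $O\le2na/A$ with probability tending to one, and then $|U_1|\le c_2a\sqrt n/8$. Since $\mathbb EU_2^2\le1$, the event has probability tending to zero, uniformly in $K$. Hence $\Delta_n(\sigma)\to1$.

**Part (c).** The class $\mathcal P_n$ contains the laws with standard Normal errors and $m\equiv0$ or $m\equiv n^{-1/2}$. Their total variation distance is $2\Phi(1/2)-1$, and a kernel cannot increase it. The two corresponding targets are at distance $2\Phi(1/(2\sigma))-1$. The triangle inequality gives the claim. $\square$

### S.II.3 Proofs of the Corollaries

Corollary 1 is immediate from Theorem 2(b).

For Corollary 2, Theorem 2 allows us, at a cost of $Cr_n$, to replace $\tilde Y$ by $Y^*$ and to condition on a value of $\hat\sigma$ with $\min_i\hat\sigma_i^2\ge1/B$.

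By Assumption 3.2, at most $Cnh^d$ weights $w_i(x)$ are nonzero. Polynomial reproduction, Taylor's theorem and Cauchy–Schwarz give
$$\Big|\sum_iw_i(x)m(x_i)-m(x)\Big|\le Ch^{\min\{s,p+1\}}\sum_i|w_i(x)|\le C\eta_n\,\mathrm{se}(x).$$
The Studentized statistic therefore equals $V(x)+\beta(x)$, where $V$ is a centered Gaussian process with unit variances, and $\beta(x)$ is nonrandom with $|\beta(x)|\le C\eta_n$.

For part (a), the function $\beta\mapsto\Phi(z-\beta)-\Phi(-z-\beta)$ is even and has a uniformly bounded second derivative. So it differs from its value at zero by at most $C\beta^2$.

For part (b), let $\bar V=\max_{x\in\mathcal X}|V(x)|$. Chernozhukov, Chetverikov and Kato (2014, Corollary 2.1) show that, for a centered Gaussian process with unit variances and every $e\ge0$,
$$\sup_{z}\mathbb P\big[|\bar V-z|\le e\big]\le4e\,(\mathbb E\bar V+1).$$
In particular $\bar V$ has no atoms, so $\mathbb P[\bar V\le c_\alpha]=1-\alpha$. Adding $\beta$ moves the maximum by at most $C\eta_n$. Since $\mathbb E\bar V\le\sqrt{2\log(2n^B)}$, the coverage probability changes by at most $C\eta_n\sqrt{\log n}$. $\square$
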